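\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\normmm}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
    \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Obstructions to Semidefinite Variational Representations related to Quantum R\'enyi Relative Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the jointly concave or convex functions $\normmm{(B^{q/2}A^pB^{q/2})^s}$ of two $n\times n$ positive definite matrices are optimal values of semidefinite programs whose constraints are affine in $A$ and $B$. Let $0<p,q\le1$ and $0<s\le 1/(p+q)$. For the Ky Fan $k$-anti-norm and the $k$-trace with $\min\{k,n-k\}\ge 24/\max\{p,q\}$, we prove that no such program, of any size, approximates the function within a constant factor on its whole domain. For $p=q=-1$, $s>0$ and any symmetric norm, we determine the best approximation factor up to a factor of three. For $\tr A^{-1}B^{-1}$ it lies between $\lfloor n/2\rfloor$ and $n$. For $\tr (B^{1/2}AB^{1/2})^s$ with $0<s\le 1/2$ it lies between $\lfloor n/2\rfloor^{1-2s}$ and $n^{1-2s}$.
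\end{abstract}

\section{Introduction}

Write $\mathcal P_n$ for the $n\times n$ positive definite matrices and $\overline{\mathcal P}_n$ for the positive semidefinite ones. For $A,B\in\mathcal P_n$ put
\[
\Psi_{p,q,s}(A,B)=\tr\left(B^{\frac q2}A^pB^{\frac q2}\right)^s .
\]
The $\alpha$-$z$ R\'enyi relative entropy \cite{AD15} is $\frac1{\alpha-1}\log\Psi_{p,q,s}$ with $p=\alpha/z$, $q=(1-\alpha)/z$ and $s=z$. The sandwiched R\'enyi relative entropy is the case $z=\alpha$, and $\Psi_{1,1,1/2}$ is the fidelity. Data processing for these entropies rests on the joint concavity or convexity of $\Psi_{p,q,s}$. The study of this property began with Lieb \cite{Lieb73} and was completed by Zhang \cite{Z20}; see \cite{CFL18} for the history. In particular, $\Psi_{p,q,s}$ is concave for $0<p,q\le1$ and $0<s\le1/(p+q)$, and convex for $-1\le p,q\le0$ and $s>0$ \cite{Hia16}.

The trace may be replaced by a symmetric norm $\normmm{\cdot}$ or by a symmetric anti-norm $\normmm{\cdot}_!$. The latter is a continuous, non-negative, homogeneous, unitarily invariant and superadditive function on $\overline{\mathcal P}_n$ \cite{BH14}. We denote the resulting function by $\tilde\Psi_{p,q,s}$. Two basic anti-norms are the Ky Fan $k$-anti-norm, which is the sum of the $k$ smallest eigenvalues, and the $k$-trace $(\tr\wedge^kX)^{1/k}$. In the concave range above, $\tilde\Psi_{p,q,s}$ is concave for every symmetric anti-norm. This follows from the work of Uhlmann \cite{Uhl00} on partial fidelities when $p=q=1$, from Huang \cite{Hua19,Hua20} when $p+q\le1$, and from the Horn inequalities of Zhou \cite{Zho26} in general.

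The main tool in this subject is the variational method of Carlen and Lieb \cite{CL08}. Shi \cite{Shi19} extended it to symmetric norms, and to anti-norms that satisfy H\"older's inequality. For $p,q,s>0$ one of his formulas reads
\begin{equation}\label{shi}
\tilde\Psi_{p,q,s}(A,B)=\min_{Z>0}\left\{\frac p{p+q}\normmm{(Z^{-\frac12}A^pZ^{-\frac12})^{\frac{s(p+q)}p}}+\frac q{p+q}\normmm{(Z^{\frac12}B^qZ^{\frac12})^{\frac{s(p+q)}q}}\right\}.
\end{equation}
The fidelity has a representation of a stronger kind \cite{Wat13}:
\begin{equation}\label{wat}
\Psi_{1,1,1/2}(A,B)=\max\left\{\operatorname{Re}\tr Z:\ \begin{pmatrix}A&Z\\Z^*&B\end{pmatrix}\ge0\right\}.
\end{equation}
Unlike \eqref{shi}, this formula makes concavity evident without any further theorem. It also turns maximization over $A$ and $B$ into a semidefinite program.

A linear image of the solution set of a linear matrix inequality is called a \emph{spectrahedral shadow}. A convex or concave function has a \emph{semidefinite representation} if its epigraph or hypograph, respectively, is a spectrahedral shadow. For rational exponents, Fawzi and Saunderson \cite{FS17} found such representations for the trace functions of Lieb, Ando, Epstein and Carlen--Lieb, and they asked for one for the sandwiched R\'enyi trace function. In the other direction, Scheiderer \cite{Sch18} constructed convex semialgebraic sets that are not spectrahedral shadows. Later examples include sets of separable states \cite{Faw21}, copositive cones \cite{BKT22} and some hyperbolicity cones \cite{OAI26}.

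We show here that the concave and convex functions $\tilde\Psi_{p,q,s}$ need not have semidefinite representations, even approximately. For a positive function $F$ on $\mathcal P_n^2$, define the \emph{semidefinite gap} $\rho(F)\in[1,\infty]$ as the infimum of all $c\ge1$ for which some spectrahedral shadow $S$ satisfies
\[
\{F\le1\}\subset S\subset\{F\le c\}\quad(F\text{ convex}),\qquad
\{F\ge1\}\subset S\subset\{F\ge1/c\}\quad(F\text{ concave}).
\]
There is no bound on the size of the matrix inequality. If $G\le F\le cG$, where $G$ has a semidefinite representation and is convex or concave according as $F$ is, then $\rho(F)\le c$. In particular, $\rho(F)>1$ excludes an exact representation. Our results are the following.

\begin{enumerate}
\item[(i)] Let $0<p,q\le1$ and $0<s\le1/(p+q)$. For the Ky Fan $k$-anti-norm and the $k$-trace,
\[
\rho(\tilde\Psi_{p,q,s})=\infty\qquad\text{if}\quad\min\{k,n-k\}\ge\frac{24}{\max\{p,q\}}
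\]
(Corollary \ref{anti}). This covers the exponents of all $\alpha$-$z$ entropies with $0<\alpha<1$ that satisfy data processing.

\item[(ii)] For $p=q=-1$ and $s>0$ we find $\rho(\tilde\Psi_{p,q,s})$ up to a factor of three for every symmetric norm. For $p=q=1$ we give two-sided bounds for anti-norms that do not vanish on rank one matrices (Theorem \ref{gap}). For the trace and $n\ge2$ these read
\begin{gather*}
\lfloor n/2\rfloor\le\rho(\Psi_{-1,-1,s})\le n\qquad(s>0),\\
\lfloor n/2\rfloor^{1-2s}\le\rho(\Psi_{1,1,s})\le n^{1-2s}\qquad(0<s\le\tfrac12).
\end{gather*}
Thus the convex rational function $\tr A^{-1}B^{-1}$ has no semidefinite representation for any $n\ge4$.

\item[(iii)] Among normalized anti-norms defined consistently in all dimensions, with $p=q=1$ and $0<s\le1/2$, only the fidelity has a semidefinite representation for every $n$ (Corollary \ref{rigid}).
\end{enumerate}

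For the trace itself we treat only $p=q=\pm1$. Our results therefore do not decide the question in \cite{FS17}.

Section 2 contains the facts about sums of squares that we need. Section 3 treats anti-norms for all $0<p,q\le1$. Section 4 treats $p=q=\pm1$, where a larger symmetry group gives sharper results.

\section{Spectrahedral Shadows and Sums of Squares}

Spectrahedral shadows are stable under affine images and preimages, finite intersections and closures; see \cite{Sch18}. For standard facts on semialgebraic sets and functions we refer to \cite{BCR98}. The next result is Scheiderer's criterion \cite[Theorem 3.4]{Sch18}, composed with a semialgebraic section as in \cite[Remark 3.5]{Sch18}. See also \cite{Faw21}.

\begin{theorem}\label{sch}
Let $S$ be a closed spectrahedral shadow. There are semialgebraic functions $v_1,\dots,v_N:S\to\mathbb R$ such that every affine function that is non-negative on $S$ is, on $S$, a sum of squares of linear combinations of the $v_j$.
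\end{theorem}

As in \cite{Sch18,Faw21}, we expand the $v_j$ at a generic point. Our points also degenerate, so we need the following form of the classical Abhyankar--Jung theorem.

\begin{theorem}\label{puiseux}
Let $\Omega$ be a non-empty open semialgebraic subset of a Euclidean space. Let $v_1,\dots,v_N$ be semialgebraic functions on $\Omega\times(0,\eps_0)^2$. There are $g_0\in\Omega$ and positive integers $d,R,T$ such that, near $(g_0,0,0)$, each function
\[
(\eps\sigma)^Tv_j(g,\eps,\eps^R\sigma)
\]
is a convergent power series in $g-g_0$, $\eps^{1/d}$ and $\sigma^{1/d}$.
\end{theorem}

\begin{proof}
Each $v_j$ is a root of a polynomial with coefficients in $\mathbb R[g,\eps,\sigma]$ and non-zero discriminant. It is also continuous outside the zero set of a non-zero polynomial. Let $\Delta$ be the product of these last polynomials, the discriminants and the leading coefficients. For large $R$, the polynomial $\Delta(g,\eps,\eps^R\sigma)$ is a monomial in $\eps,\sigma$ times a polynomial $\Delta_1$ with $\Delta_1(g,0,0)\not\equiv0$. Choose $g_0\in\Omega$ with $\Delta_1(g_0,0,0)\neq0$.

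Over the product of a small complex ball about $g_0$ and two small punctured discs, the roots form an unramified covering. They are therefore single-valued holomorphic functions of $(g,\eps^{1/d},\sigma^{1/d})$ for some $d$. After multiplication by a power of $\eps\sigma$ they are bounded, so they extend holomorphically across $\eps\sigma=0$. By continuity, $v_j$ equals one of these roots on the connected set where $g$ is real and $\eps,\sigma>0$.
\end{proof}

Now let $\xi,\zeta$ be $l\times r$ matrices of variables. For $r>l$ and $\eps\ne0$, the equation $\zeta^T\xi=\eps I_r$ has no solution. This is a linear algebra version of the pigeonhole principle. We show that sums of squares cannot detect it to low order in $\eps$. Here $\|\cdot\|_2^2$ denotes the sum of the squares of the entries.

\begin{theorem}\label{rank}
Let $M$ be a positive integer multiple of $2/d$ with $2M<l+1$. Let $u\in\mathbb R[[\xi,\zeta,\eps^{1/d}]]$ have a positive constant term. Then
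\[
\|\eps I_r-\zeta^T\xi\|_2^2-\eps^Mu
\]
is not a sum of squares in $\mathbb R[[\xi,\zeta,\eps^{1/d}]]$.
\end{theorem}

\begin{proof}
Put $\tau=\eps^{1/d}$. Give the entries of $\xi,\zeta$ degree $1$, and give $\eps$ degree $2$. Let $J\subset\mathbb R[\xi,\zeta,\tau]$ be the homogeneous ideal generated by the entries of $\eps I-\zeta^T\xi$. Let $J_0\subset\mathbb R[\xi,\zeta]$ be generated by the entries of $\zeta^T\xi$.

We first recall a classical fact; compare \cite{DS81}. Keep only $i$ columns of $\xi$ and $j$ columns of $\zeta$, where $i+j\le l$, and consider the $ij$ entries of $\zeta^T\xi$ that they determine. The common complex zeros at which the $i$ columns have rank $\nu$ form an irreducible set of dimension
\[
\nu(l+i-\nu)+j(l-\nu).
\]
This is strictly increasing in $\nu\in\{0,\dots,i\}$, and equals $(i+j)l-ij$ at $\nu=i$. Hence the $ij$ entries form a regular sequence and their zero set is irreducible. Their Jacobian has full rank wherever $\nu=i$, and a complete intersection has no embedded components. So they generate a prime ideal with a smooth real zero. Such an ideal contains every polynomial that vanishes on its real zeros.

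The ideal $J_0$ and its real zero set are invariant under scaling of each column separately. A polynomial of degree at most $l$ that is homogeneous in each column involves at most $l$ columns. Splitting into such components, we obtain:
\begin{enumerate}
\item[(a)] A polynomial of degree at most $l$ that vanishes on the real zeros of $J_0$ lies in $J_0$.
\item[(b)] A relation $\sum c_{ij}(\zeta^T\xi)_{ij}=0$ whose terms have degree at most $l$ is a combination of Koszul relations.
\end{enumerate}

Next we claim that, for homogeneous $h$,
\begin{equation}\label{cancel}
\tau h\in J,\quad\deg(\tau h)\le2M\quad\Longrightarrow\quad h\in J .
\end{equation}
Write $\tau h=\sum c_{ij}(\eps I-\zeta^T\xi)_{ij}$ with homogeneous $c_{ij}$. Setting $\tau=0$ gives a relation as in (b). Every Koszul relation among the entries of $\zeta^T\xi$ lifts to one among the entries of $\eps I-\zeta^T\xi$. After subtracting these lifts, all the $c_{ij}$ are divisible by $\tau$. This proves \eqref{cancel}.

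We also claim that, for homogeneous $h_i$ of a common degree at most $M$,
\begin{equation}\label{real}
\sum h_i^2\in J\quad\Longrightarrow\quad h_i\in J\ \text{ for all }i .
\end{equation}
Otherwise, write $h_i\equiv\tau^\nu h_i'\pmod J$ for all $i$, with $h_i'$ homogeneous and $\nu$ maximal. By \eqref{cancel}, $\sum h_i'^2\in J$. At $\tau=0$ each $h_i'$ thus vanishes on the real zeros of $J_0$, and lies in $J_0$ by (a). Hence $h_i'\in J+(\tau)$ for all $i$, contrary to the choice of $\nu$.

Finally, suppose that the series in the theorem equals $\sum_{i\ge1}h_i^2$, and put $h_0=\eps^{M/2}\sqrt u$. Then every homogeneous component of $\sum_{i\ge0}h_i^2$ lies in $J$. By \eqref{cancel}, $\eps^{M/2}\notin J$. So there is a least degree $e\le M$ in which some $h_i$ has a component outside $J$. The component of degree $2e$ of $\sum_{i\ge0}h_i^2$ now contradicts \eqref{real}.
\end{proof}

\section{Symmetric anti-norm functions}

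Fix $0<p,q\le1$. For $A,B\in\overline{\mathcal P}_n$ let $x_1\ge\dots\ge x_n$ be the singular values of $A^{p/2}B^{q/2}$. Then $(B^{q/2}A^pB^{q/2})^s$ has eigenvalues $x_j^{2s}$. Each $x_j$ is continuous, and by the L\"owner--Heinz theorem it is increasing in $A$ and in $B$. Put
\[
l=\left\lfloor\frac8{\max\{p,q\}}\right\rfloor .
\]

\begin{theorem}\label{count}
Let $r>l$ and $n=2r+l$. If a closed spectrahedral shadow $S\subset\overline{\mathcal P}_n^{\,2}$ contains every pair with $x_r\ge1$, then
\[
\inf_S x_1x_{l+1}=0 .
\]
\end{theorem}

\begin{proof}
By symmetry we may assume $p\ge q$. Since $8/p<l+1$, there are rational numbers $a,M$ with
\[
a>2/p,\qquad M>2a,\qquad 2M<l+1 .
\]
Below, $C$ and $c$ denote positive constants independent of $\eps$. Split $\mathbb R^n$ into blocks of sizes $r,l,r$ and put
\[
U_\eps=\begin{pmatrix}I_r\\0\\ \eps I_r\end{pmatrix},\qquad V=\begin{pmatrix}0\\0\\I_r\end{pmatrix}.
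\]
For $g$ in a small ball $\Omega$ about $I$ in $GL_n(\mathbb R)$, define
\begin{equation}\label{family}
A(g,\eps)=\eps^{-a}gU_\eps U_\eps^Tg^T,\qquad B(g)=g^{-T}VV^Tg^{-1}.
\end{equation}
For this pair we have $A^p\ge\|A\|^{p-1}A\ge c\,\eps^{-ap}gU_\eps U_\eps^Tg^T$ and $B^q\ge cB$. Since $V^TU_\eps=\eps I_r$, it follows that $x_r^2\ge c\,\eps^{2-ap}$. Thus the pairs \eqref{family} lie in $S$ for all $g\in\Omega$ and all small $\eps$.

Compose the functions of Theorem \ref{sch} with \eqref{family}, and call the results $v_j(g,\eps)$. Apply Theorem \ref{puiseux}, with no dependence on $\sigma$. We obtain $g_0\in\Omega$ such that each $v_j$ is a power of $\eps$ times a convergent power series in $g-g_0$ and $\eps^{1/d}$.

Assume that $\inf_Sx_1x_{l+1}>0$. We construct affine functions that are non-negative on $S$. Choose an integer $b\ge Mp/q$ and put
\begin{gather*}
A_\eps=g_0\diag\left(4r\eps^{-a}I_{r+l},\ \eps^{M-a}I_r\right)g_0^T,\qquad
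B_\eps=g_0^{-T}\diag\left(\eps^bI_r,\ 4rI_{l+r}\right)g_0^{-1},\\
L_\eps(A,B)=\tr A_\eps^{-1}A+\tr B_\eps^{-1}B-1 .
\end{gather*}
Let $P$ be the orthogonal projection onto the span of the first $r+l$ columns of $g_0$. Let $Q$ be the orthogonal projection onto the span of the last $l+r$ columns of $g_0^{-T}$. The columns of $g_0$ and $g_0^{-T}$ are dual bases, so $PQ$ has rank $l$.

If $A,B\ge0$ and $L_\eps(A,B)\le0$, then
\[
A\le A_\eps\le C\left(\eps^{-a}P+\eps^{M-a}P^\perp\right),\qquad B\le B_\eps\le C\left(Q+\eps^bQ^\perp\right).
\]
Moreover,
\[
\left(\eps^{-a}P+\eps^{M-a}P^\perp\right)^{\frac p2}\left(Q+\eps^bQ^\perp\right)^{\frac q2}=\eps^{-\frac{ap}2}PQ+O\left(\eps^{\frac{(M-a)p}2}\right).
\]
By monotonicity, every such pair has $x_1x_{l+1}\le C\eps^{(M-2a)p/2}$. This bound tends to zero, so $L_\eps\ge0$ on $S$ for all small $\eps$.

We now evaluate $L_\eps$ on \eqref{family} at $g=g_0h$, where
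\[
h=\begin{pmatrix}I_r&0&0\\ \xi&I_l&0\\ -\zeta^T\xi&-\zeta^T&I_r\end{pmatrix},\qquad
hU_\eps=\begin{pmatrix}I_r\\ \xi\\ \eps I_r-\zeta^T\xi\end{pmatrix},\qquad
h^{-T}V=\begin{pmatrix}0\\ \zeta\\ I_r\end{pmatrix}.
\]
The result is
\begin{equation}\label{slack}
\eps^ML_\eps=\|\eps I_r-\zeta^T\xi\|_2^2-\eps^M\left(\frac12-\frac{\|\xi\|_2^2+\|\zeta\|_2^2}{4r}\right).
\end{equation}
By Theorem \ref{sch}, for each small $\eps$ there are real numbers $c_{ij}$ such that \eqref{slack} equals
\[
\sum_{i=1}^Nf_i^2,\qquad f_i=\sum_{j=1}^Nc_{ij}\,v_j(g_0h,\eps),
\]
for all $(\xi,\zeta)$ in a fixed ball about the origin. This is a semialgebraic condition on $\eps$ and $(c_{ij})$. We may therefore choose the $c_{ij}$ as semialgebraic functions of $\eps$, and then they are convergent Puiseux series.

After replacing $d$ by a multiple, $M$ is an integer multiple of $2/d$, and each $f_i$ is a Laurent series in $\eps^{1/d}$ with coefficients in $\mathbb R[[\xi,\zeta]]$. The lowest power of $\eps$ cannot cancel in a sum of squares, so no negative powers occur. Hence \eqref{slack} is a sum of squares in $\mathbb R[[\xi,\zeta,\eps^{1/d}]]$. This contradicts Theorem \ref{rank}.
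\end{proof}

\begin{corollary}\label{anti}
Let $0<p,q\le1$, $0<s\le1/(p+q)$ and $3l\le k\le n-3l$. If $\normmm{\cdot}_!$ is the Ky Fan $k$-anti-norm or the $k$-trace, then the jointly concave function
\[
F(A,B)=\normmm{\left(B^{\frac q2}A^pB^{\frac q2}\right)^s}_!
\]
on $\mathcal P_n^2$ has $\rho(F)=\infty$.
\end{corollary}

\begin{proof}
Suppose that $\{F\ge1\}\subset S\subset\{F\ge1/c\}$ for a spectrahedral shadow $S$. The function $F$ is continuous and increasing on $\overline{\mathcal P}_n^{\,2}$, so the same inclusions hold there for the closure $\overline S$.

For the Ky Fan anti-norm put $r=l+1$ and $j=n-k-l$. For the $k$-trace put $r=2l$ and $j=k-2l$. In both cases $j\ge0$ and $2r+l+j\le n$. The set
\[
S'=\left\{(A,B)\in\overline{\mathcal P}_{2r+l}^{\,2}:\ (A\oplus I_j\oplus0,\ B\oplus I_j\oplus0)\in\overline S\right\}
\]
is a closed spectrahedral shadow. If $x_r(A,B)\ge1$, then the enlarged pair has $r+j$ singular values that are at least $1$. This number is $n-k+1$ in the first case and $k$ in the second, so $F\ge1$ and $(A,B)\in S'$. Theorem \ref{count} gives a sequence in $S'$ along which $x_1x_{l+1}\to0$, and hence $x_{l+1}\to0$.

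In the first case, all but $l+j=n-k$ singular values of the enlarged pair tend to zero. In the second case, a non-zero product of $k$ of them contains at least $2l$ factors from the first block, so it is eventually at most $(x_1x_{l+1})^l$. In both cases $F\to0$ along a sequence in $\overline S$, a contradiction.
\end{proof}

\begin{remark}
For the $k$-trace, a lower bound on $k$ of order $1/\max\{p,q\}$ is necessary. Let $p,q$ be rational with $k(p+q)\le1$, and let $s=1$. Then $\tr\wedge^k(A^pB^q)$ is a positive linear functional of $(A^p)^{\otimes k}\otimes(\bar B^q)^{\otimes k}$. The matrix hypograph of this tensor product is a spectrahedral shadow \cite[Remark 1]{FS17}. Hence $\rho(F)=1$.
\end{remark}

\section{Trace and symmetric norm functions via invariance}

In this section $p=q=\pm1$, and $x_1\ge\dots\ge x_n$ are the singular values of $A^{1/2}B^{1/2}$. They are invariant under the linear right action
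\[
(A,B)\cdot g=(g^TAg,\ g^{-1}Bg^{-T}),\qquad g\in GL_n(\mathbb R).
\]
Let $\Gamma$ be the group of matrices $g=tu$, where $t>0$ and $u$ is real upper triangular with unit diagonal. Let $\mathcal R$ be the ring of finite sums $\sum_\gamma t^\gamma h_\gamma(u)$, where $\gamma\in\mathbb Q$ and the $h_\gamma$ are real polynomials.

We first replace the unknown functions of Theorem \ref{sch} by elements of $\mathcal R$. For a torus, a reduction to fractional powers of this kind is due to Bodirsky, Kummer and Thom \cite{BKT22}.

\begin{theorem}\label{limit}
Let $\mathcal C$ be a closed $\Gamma$-invariant set of pairs of Hermitian matrices. Suppose that a spectrahedral shadow $S\subset\mathcal C$ contains the orbit $(A,B)\cdot\Gamma$. If $L$ is affine and non-negative on $\mathcal C$, then $f(g)=L((A,B)\cdot g)$ is a sum of squares in $\mathcal R$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{sch} to $\overline S$, and regard the $v_j$ as functions on $\Gamma$ by means of the orbit map. For $h\in\Gamma$, the affine function $y\mapsto L(y\cdot h^{-1})$ is non-negative on $\mathcal C$. Hence $f(g)$ is a sum of squares of linear combinations of the $v_j(gh)$, for every $h\in\Gamma$.

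The map $\delta_\eps(u)=(\eps^{j-i}u_{ij})$ is an automorphism of the unitriangular group. Apply Theorem \ref{puiseux} to the functions $v_j(\sigma^{-1}\delta_{1/\eps}(u))$. It gives a point $u_0$ and integers $d,R$. Put $h_\eps=\eps^{-R-1}\delta_{1/\eps}(u_0)$. Then
\[
tu\,h_\eps=\left(\eps^R\cdot\eps/t\right)^{-1}\delta_{1/\eps}\big(\delta_\eps(u)u_0\big),\qquad\delta_\eps(u)u_0=u_0+O(\eps).
\]
So, on a fixed compact neighbourhood $W$ of $I$ in $\Gamma$, each $v_j(gh_\eps)$ is a convergent Laurent series in $\eps^{1/d}$ with coefficients in $\mathcal R$.

Let $w_1,\dots,w_\nu$ be a basis for the span of these functions over the field of convergent real Laurent series in $\eps^{1/d}$. Choose $g_1,\dots,g_\nu\in W$ so that $\det(w_i(g_j))$ is non-zero and has the least possible order in $\eps$. Change the basis so that $w_i(g_j)=\delta_{ij}$. By Cramer's rule and minimality, no $w_i(g)$ with $g\in W$ contains a negative power of $\eps$. Thus each $w_i$ converges pointwise on $W$ to an element of $\mathcal R$ as $\eps\to0$.

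For each small $\eps$ we have $f=\sum G_{ij}w_iw_j$ on $W$, with $G$ positive semidefinite. Since $G_{ii}=f(g_i)$, these matrices are bounded. A convergent subsequence expresses $f$ as a sum of squares of elements of $\mathcal R$ on $W$. By analyticity the identity holds on $\Gamma$.
\end{proof}

Choose four indices in increasing order, and call them $1,2,3,4$ for brevity. Let $\mu>0$, and let $E_{ij}$ be the matrix units. We call the following linear map $(A,B)\mapsto(A',B')$ a \emph{move}:
\begin{equation}\label{move}
\begin{aligned}
A'&=(I+\mu E_{14})^TA(I+\mu E_{14})+\mu A_{11}E_{22}+\mu A_{33}E_{44},\\
B'&=B+\mu B_{44}E_{22}+\mu B_{33}E_{11}.
\end{aligned}
\end{equation}

\begin{theorem}\label{moves}
In the situation of Theorem \ref{limit}, suppose also that $\mathcal C$ is convex. Then $\mathcal C$ contains every pair obtained from $(A,B)$ by finitely many moves.
\end{theorem}

\begin{proof}
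By Theorem \ref{limit} and separation, it suffices to prove the following for an affine $L$: if $f(g)=L((A,B)\cdot g)$ is a sum of squares in $\mathcal R$, then so is $L((A',B')\cdot g)$.

Let $\Gamma_4\subset\Gamma$ consist of the matrices $tu$ for which $u-I$ is supported on the four chosen indices. Let $\mathcal R_4$ be the restriction of $\mathcal R$ to $\Gamma_4$. Write $u=I+a$ and $u^{-1}=I-b$. Then $b_{i,i+1}=a_{i,i+1}$ and
\begin{equation}\label{inverse}
\begin{gathered}
b_{13}=a_{13}-a_{12}a_{23},\qquad b_{24}=a_{24}-a_{23}a_{34},\\
b_{14}=a_{14}-a_{12}a_{24}-a_{13}a_{34}+a_{12}a_{23}a_{34}.
\end{gathered}
\end{equation}

First we show that any $h\in\mathcal R_4$ with $|h(g)|\le C(\|g\|+\|g^{-1}\|)$ has the form
\begin{equation}\label{form}
h=\sum_{|\gamma|\le1}c_\gamma t^\gamma+\sum_{i<j}\left(\alpha_{ij}\,ta_{ij}+\beta_{ij}\,t^{-1}b_{ij}\right)+\sum_{|\gamma|<1}\sum_{i=1}^3c_{\gamma,i}\,t^\gamma a_{i,i+1}.
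\end{equation}
Each term $t^\gamma h_\gamma(u)$ of $h$ is a linear combination of functions $h(\lambda g)$ with $\lambda>0$, so it satisfies a bound of the same form. Let $t\to\infty$ and $t\to0$. We find that $h_\gamma=0$ for $|\gamma|>1$, that $h_1$ is affine in $a$, and that $h_{-1}$ is affine in $b$.

For $|\gamma|<1$, the choice $t^2=\|u^{-1}\|/\|u\|$ gives
\[
|h_\gamma(u)|\le C'\|u\|^{\frac{1+\gamma}2}\|u^{-1}\|^{\frac{1-\gamma}2}.
\]
Let $E,E'\in\{E_{12},E_{23},E_{34}\}$. At least one of $EE'$ and $E'E$ is zero. Hence one of $(I+yE)(I+zE')$ and its inverse grows linearly in $(y,z)$, and the other grows at most quadratically. The polynomial $h_\gamma(u(I+yE)(I+zE'))$ therefore has subquadratic growth, so it is affine in $(y,z)$. This gives $D_ED_{E'}h_\gamma=0$, where $D_E$ is the left-invariant vector field of $E$. The three fields $D_E$ generate the Lie algebra of the unitriangular group, so every $D_{E'}h_\gamma$ is constant. Subtracting a suitable combination of $a_{12},a_{23},a_{34}$ from $h_\gamma$ leaves a function annihilated by all $D_E$, which is constant. This proves \eqref{form}.

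Next we define a linear functional $\Lambda$ on $\mathcal R_4$. As a basis take $t^\gamma$ times the monomials in $a$ for $\gamma\ne-2$, together with $t^{-2}$ times the monomials in $b$. Set
\begin{gather*}
\Lambda(t^\gamma)=1\quad(\text{all }\gamma),\qquad\Lambda(t^\gamma a_{14})=\mu\quad(\gamma\ge0),\qquad\Lambda(a_{12}a_{23}a_{34})=-\mu,\\
\Lambda(t^2a_{14}^2)=\mu^2,\qquad\Lambda(t^2a_{12}^2)=\Lambda(t^2a_{34}^2)=\Lambda(t^{-2}b_{13}^2)=\Lambda(t^{-2}b_{24}^2)=\mu,
\end{gather*}
and let $\Lambda$ vanish on all other basis elements. By \eqref{inverse}, $\Lambda(t^\gamma b_{ij})=0$ for $\gamma\le0$. Also $\Lambda(a_{12}b_{24})=\Lambda(a_{34}b_{13})=\mu$, and $\Lambda$ vanishes on every other product of an entry of $a$ with an entry of $b$. Hence, for $h$ as in \eqref{form},
\begin{equation}\label{positive}
\Lambda(h^2)=\Big(\sum_\gamma c_\gamma+\mu\alpha_{14}\Big)^2+\mu(\alpha_{12}+\beta_{24})^2+\mu(\alpha_{34}+\beta_{13})^2\ge0 .
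\end{equation}
Applying $\Lambda$ entrywise to $t^2(I+a)^TA(I+a)$ and $t^{-2}(I-b)B(I-b)^T$ gives exactly \eqref{move}. Since $\Lambda(1)=1$, it follows that
\[
L((A',B')\cdot g)=\Lambda\big(g'\mapsto f(g'g)\big),\qquad g\in\Gamma .
\]

Finally, let $f=\sum h_i^2$ with $h_i\in\mathcal R$. The definition of $f$ gives $|h_i(g)|\le C(\|g\|+\|g^{-1}\|)$. So for each fixed $g\in\Gamma$, the function $g'\mapsto h_i(g'g)$ on $\Gamma_4$ has the form \eqref{form}. Its coefficients, as functions of $g$, belong to $\mathcal R$. Now \eqref{positive} exhibits $L((A',B')\cdot g)$ as a sum of squares in $\mathcal R$.
\end{proof}

The sum of the $k$ smallest $x_j$ is jointly concave for every $k$ \cite{Uhl00}. By weak majorization, every symmetric, increasing and concave function of $(x_1,\dots,x_n)$ is then jointly concave; see \cite[Theorem 2.7]{Hua19}. This gives the convexity and concavity of the functions in the next theorem. We write $\Pi_k$ for an orthogonal projection of rank $k$.

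\begin{theorem}\label{gap}
Let $n\ge2$ and $m=\lfloor n/2\rfloor$.
\begin{enumerate}
\item[(i)] For a symmetric norm with $\normmm{\Pi_1}=1$ and for $s>0$,
\[
\normmm{\Pi_m}\le\rho(\tilde\Psi_{-1,-1,s})\le\normmm{\Pi_n}\le3\normmm{\Pi_m}.
\]
\item[(ii)] For a symmetric anti-norm with $\normmm{\Pi_1}_!=1$ and for $0<s\le1/2$,
\[
m^{-2s}\normmm{\Pi_m}_!\le\rho(\tilde\Psi_{1,1,s})\le n^{-2s}\normmm{\Pi_n}_! .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ be the function in question. In (i) we have
\[
x_n^{-2s}\le F\le\normmm{\Pi_n}x_n^{-2s}.
\]
The condition $x_n\ge1$ is the linear matrix inequality $\left(\begin{smallmatrix}A&I\\I&B\end{smallmatrix}\right)\ge0$. This gives the upper bound. The last inequality in (i) holds because $n\le3m$. In (ii), symmetry and concavity in $(x_1,\dots,x_n)$ give
\begin{equation}\label{schur}
\Big(\sum x_j\Big)^{2s}\le F\le n^{-2s}\normmm{\Pi_n}_!\Big(\sum x_j\Big)^{2s}.
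\end{equation}
The upper bound follows from \eqref{wat}.

For the lower bounds, let $c>\rho(F)$. Put $\mathcal C=\{F\le c\}$ in (i), and $\mathcal C=\{F\ge1/c\}\subset\overline{\mathcal P}_n^{\,2}$ in (ii). This set is closed, convex and $\Gamma$-invariant. It contains a closed spectrahedral shadow that contains every pair with $F=1$. Suppose that $F(A,B)>0$ and that $(A',B')$ arises from $(A,B)$ by moves. By Theorem \ref{moves} and homogeneity,
\begin{equation}\label{principle}
F(A',B')\le cF(A,B)\ \text{ in (i)},\qquad F(A',B')\ge F(A,B)/c\ \text{ in (ii)}.
\end{equation}
Write $i'=m+1+i$. In both cases we apply one move with indices $(i,m,m+1,i')$ for each $i=1,\dots,m-1$.

For (i), start from the diagonal matrix $A=B$ with entry $\delta\in(0,1)$ in position $m+1$ and all other diagonal entries $1$. After the moves the matrices are block diagonal. Their entries in position $m+1$ are still $\delta$, and their blocks on $\{i,i'\}$ are
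\begin{equation}\label{blocks}
\begin{pmatrix}1&\mu\\ \mu&1+\mu^2+\mu\delta\end{pmatrix},\qquad\begin{pmatrix}1+\mu\delta&0\\0&1\end{pmatrix}.
\end{equation}
The two singular values $x_+\ge x_-$ of such a block satisfy $x_+x_-=1+\mu\delta$ and $x_+-x_-=\mu$. Hence $x_-\to\delta$ as $\mu\to\infty$. The moves have turned one singular value $\delta$ into $m$ singular values close to $\delta$. From \eqref{principle} we get
\[
\delta^{-2s}\normmm{\Pi_m}\le c\left(\delta^{-2s}+n-1\right).
\]
Letting $\delta\to0$ gives $\normmm{\Pi_m}\le c$.

For (ii), take $\mu=1$ and start from
\[
A=E_{mm}+\sum_{i<m}(e_i-e_{i'})(e_i-e_{i'})^T,\qquad B=E_{mm}+\sum_{i<m}E_{i'i'},
\]
where the $e_i$ are the standard basis vectors. This pair has $m$ singular values equal to $1$, and the others are zero. The moves produce
\[
A'=mE_{mm}+\sum_{i<m}E_{ii},\qquad B'=mE_{mm}+\sum_{i<m}E_{i'i'},
\]
whose only non-zero singular value is $m$. Now \eqref{principle} gives $m^{2s}\ge\normmm{\Pi_m}_!/c$.
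\end{proof}

The trace is both a norm and an anti-norm, with $\tr\Pi_k=k$. This gives the bounds stated in the introduction, and in particular the following.

\begin{corollary}
For $n\ge4$, the functions
\[
\tr\left(B^{-\frac12}A^{-1}B^{-\frac12}\right)^s\quad(s>0),\qquad\tr\left(B^{\frac12}AB^{\frac12}\right)^s\quad(0<s<\tfrac12)
\]
have no semidefinite representation on $\mathcal P_n^2$.
\end{corollary}

\begin{corollary}\label{rigid}
Consider a symmetric norm or anti-norm that is defined in all dimensions, is unchanged when $X$ is replaced by $X\oplus0$, and equals $1$ on $\Pi_1$.
\begin{enumerate}
\item[(i)] For a norm and $s>0$, we have $\rho(\tilde\Psi_{-1,-1,s})=1$ for every $n$ if and only if it is the operator norm.
\item[(ii)] For an anti-norm and $0<s\le1/2$, the function $\tilde\Psi_{1,1,s}$ has a semidefinite representation for every $n$ if and only if $s=1/2$ and the anti-norm is the trace.
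\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{gap}, the condition in (i) means that $\normmm{\Pi_m}=1$ for all $m$. This characterizes the operator norm.

In (ii), a representation forces $\normmm{\Pi_m}_!\le m^{2s}$ for all $m$, while superadditivity gives $\normmm{\Pi_m}_!\ge m$. Hence $s=1/2$ and $\normmm{\Pi_m}_!=m$. By \eqref{schur} the anti-norm is the trace. The converse is \eqref{wat}.
\end{proof}

For Uhlmann's partial fidelities we can replace the range of $k$ in Corollary \ref{anti} by the exact one.

\begin{corollary}
Let $n\ge4$ and $F_k=x_{n-k+1}+\dots+x_n$. Then $F_1$ and $F_n$ have semidefinite representations, and $\rho(F_k)=\infty$ for $2\le k\le n-1$.
\end{corollary}

\begin{proof}
For $\lambda\ge0$, the inequality $F_1\ge\lambda$ is equivalent to $\left(\begin{smallmatrix}A&\lambda I\\ \lambda I&B\end{smallmatrix}\right)\ge0$. For $F_n$ use \eqref{wat}.

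Suppose that $2\le k\le n-1$ and $\rho(F_k)<c$. The argument for \eqref{principle} shows that moves cannot decrease a positive value of $F_k$ by more than the factor $c$.

If $k=2$, start from $A=B=\diag(1,1,0,1)\oplus I_{n-4}$, for which $F_2=1$. By \eqref{blocks} with $\delta=0$, one move with large $\mu$ makes $F_2$ arbitrarily small.

If $k\ge3$, take the $4\times4$ pair from the proof of Theorem \ref{gap}(ii). Add to both matrices a block $I_{n-k-1}$ and a zero block of size $k-3$. Exactly $k-1$ singular values vanish and the others equal $1$, so $F_k=1$. After one move with $\mu=1$, there are $k$ vanishing singular values, so $F_k=0$. Both cases give a contradiction.
\end{proof}

\end{document}
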